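# A Short Proof of the Discrete Filled Function Theorem, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Ng, Zhang, Li and Tian on their two-parameter discrete filled function over a finite, strictly pathwise connected domain. All three filled function conditions follow from a one-line inequality. It holds on a wider parameter range than the original one and does not require the parameter $\rho$ to be small. Read literally, the original theorem is false, and two qualifications are needed. The second condition must exclude points with no feasible neighbor farther from the current minimizer. The third is proved for lower basins satisfying the path hypothesis of the original proof, and such a basin exists whenever the current minimizer is not global.

**Keywords:** discrete global optimization, nonlinear integer programming, discrete filled function

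## 1. Introduction

A local search for the minimum of a function of integer variables usually stops at a point $x^*$ that is only locally optimal. A filled function is an auxiliary function, built at $x^*$, whose minimization is meant to carry the search into a better region.

Ge [2] introduced filled functions for continuous problems, and Zhu [8] applied them to integer programming. Ng, Zhang, Li and Tian [4] formulated three conditions (D1)–(D3) for the discrete setting and proposed a function $F_{\mu,\rho}$. Their main theorem, stated at the end of [4, Section 3.3], asserts that these conditions hold when $\rho>0$ is small and $0\le\mu\le\rho/(2K^2L^2)$. Here $K$ is the diameter of the domain and $L$ is a Lipschitz constant of the objective $f$. Other auxiliary functions were proposed in [3, 6, 7], and the subject is surveyed in [5]. Di Mauro and Scolnik [1] extended the framework to general local searches. For $F_{\mu,\rho}$ itself, the only earlier proof we know is that of [4]. It bounds a quotient of distances, factors a difference of squares into two difference quotients, and treats increases and decreases of $f$ separately.

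The purpose of this paper is to remove those estimates. Where $f(x)\ge f(x^*)$, the function $F_{\mu,\rho}/\rho$ equals the integer $-\|x-x^*\|^2$ plus a term in $[0,1)$. Such a term cannot reverse a strict inequality between integers. In the proof of the main theorem, this observation replaces Lemmas 1, 3, 4 and 5 and Theorem 6 of [4]. Condition (D3) then follows from the connectedness of basins, with no estimate at points where $f(x)<f(x^*)$.

Two ingredients have appeared before. The integrality of squared distances is used in [4, Lemma 3] to bound a denominator. The device of extending a path inside a basin and minimizing over the extension occurs in the proof of [1, Theorem 2].

The assertion of [4] cannot be proved exactly as printed, and our statements differ from it in three places.

1. Condition (D2), asserted in [4, Corollary 7], fails at points with no feasible neighbor farther from $x^*$. We prove it at all other points. The need for a boundary exception is not a new observation: Step 7 of [4, Algorithm 2] tests for these points, and corner points are excluded in [3].
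2. Condition (D3) can fail for an arbitrary lower basin. We prove it under the path hypothesis already made in [4, Theorem 8], and show that some lower basin satisfies this hypothesis unless $x^*$ is a global minimizer.
3. The first part of [4, Theorem 8] can misidentify the point that minimizes $F_{\mu,\rho}$ on the path. We identify that point under the bound on $\rho$ in the second part, for the descending paths used in its proof.

Section 2 fixes the setting. Section 3 proves the main theorem and recovers the supplementary results of [4]. Section 4 gives a counterexample for each of the three items above, and Section 5 concludes.

## 2. Preliminaries

We study the problem

$$(P)\qquad \min_{x\in X\subset\mathbb Z^n} f(x)$$

under the assumptions of [4]. The norm is Euclidean.

**Assumption 1.** $X$ is finite and has at least two points. Its diameter is $K\ge1$.

**Assumption 2.** $X$ is strictly pathwise connected (Definition 1).

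**Assumption 3.** $L>0$ is a constant such that $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in X$.

**Definition 1.** Two points of $X$ are NEIGHBORS if their distance is one. A DISCRETE PATH is a finite sequence of distinct points of $X$ in which consecutive points are neighbors. It is STRICT if the distance from its first point increases at every step. A set is (STRICTLY) PATHWISE CONNECTED if it contains a (strict) discrete path from each of its points to each other one.

**Definition 2.** Let $N_X(x)$ consist of $x$ and its neighbors in $X$. The point $x$ is a LOCAL MINIMIZER of $g\colon X\to\mathbb R$ if $g(x)\le g(y)$ for all $y\in N_X(x)$. It is a STRICT LOCAL MAXIMIZER if $g(x)>g(y)$ for all $y\in N_X(x)\setminus\{x\}$.

**Algorithm 1** (Discrete steepest descent)

1. *Stop if the current point $x$ is a local minimizer of $f$.*
2. *Otherwise choose a neighbor $x+d$ with the least value of $f$. Move to a point $x+\lambda d\in X$, where $\lambda$ is a positive integer and $f(x+\lambda d)\le f(x+d)$. Return to Step 1.*

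Ties and step lengths are settled by any fixed rule. This covers both the line search of [4] and the unit step $\lambda=1$.

**Definition 3.** The BASIN of a local minimizer $\hat x$ of $f$ is the set of starting points from which Algorithm 1 stops at $\hat x$. One basin is LOWER (HIGHER) than another if its local minimizer has a smaller (larger) value of $f$.

We take basins to be pathwise connected, as in [4], where this is part of the definition. Connectedness is automatic for unit steps, and we use it only in the first part of Theorem 4.

The first move of Algorithm 1, if there is one, is at least as good as a move to any neighbor, and later moves decrease $f$. Hence

$$f(\hat x)\le f(y)\quad\text{whenever $x$ is in the basin of $\hat x$ and } y\in N_X(x). \tag{1}$$

From now on, $x^*$ is a local minimizer of $f$ with basin $B^*$, and

$$q(x)=\|x-x^*\|^2\in\mathbb Z,\qquad S=\{x\in X: f(x)\ge f(x^*)\}.$$

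**Definition 4** ([4, Definition 12]). The DISCRETE FILLED FUNCTION CONDITIONS on $F\colon X\to\mathbb R$ are the following.

- (D1) $F$ has a strict local maximum at $x^*$.
- (D2) No local minimizer of $F$ belongs to $B^*$ or to a higher basin.
- (D3) For a basin $B^{**}$ lower than $B^*$, with local minimizer $x^{**}$, there is a discrete path from $x^*$ to $x^{**}$ on which $F$ attains its minimum at a point of $B^{**}$.

**Definition 5.** A neighbor $y$ of $x$ is OUTWARD if $q(y)>q(x)$. A point of $X$ with no outward neighbor is TERMINAL.

For the $i$th unit vector $e_i$ we have

$$q(x\pm e_i)-q(x)=1\pm2(x_i-x_i^*). \tag{2}$$

Both numbers are odd, so neighbors never have the same value of $q$. At least one of them is positive, so $x$ is not terminal if both $x+e_i$ and $x-e_i$ lie in $X$ for some $i$. In particular, interior points (those with $2n$ neighbors) are never terminal, and in a box only vertices can be terminal.

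**Definition 6.** A basin lower than $B^*$ is ACCESSIBLE if some strict discrete path contained in $S$ leads from $x^*$ to one of its points.

Accessibility is one of the hypotheses of [4, Theorem 8].

## 3. The filled function and its properties

The function $F=F_{\mu,\rho}(\cdot\,;x^*)$ of [4] is

$$F(x)=\begin{cases}\mu\,[f(x)-f(x^*)]^2-\rho\,q(x), & f(x)\ge f(x^*),\\[2pt] f(x^*)-f(x)-\rho\,q(x), & f(x)\le f(x^*).\end{cases} \tag{3}$$

We work in the parameter range

$$\rho>0,\qquad 0\le\mu<\frac{\rho}{K^2L^2}, \tag{4}$$

which contains the range $0\le\mu\le\rho/(2K^2L^2)$ of [4]. The main theorem needs only the following estimate.

**Lemma 1.** *Assume (4). If $x,y\in S$ and $q(y)>q(x)$, then $F(y)<F(x)$.*

**Proof:** We have $|f(y)-f(x^*)|\le KL$, and $q(y)\ge q(x)+1$ because $q$ takes integer values. Therefore

$$F(y)\le\mu K^2L^2-\rho\,q(y)<\rho-\rho\,q(y)\le-\rho\,q(x)\le F(x).\qquad\square$$

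### 3.1. The function satisfies condition (D1)

**Corollary 2.** *Assume (4). Then $F(y)<0=F(x^*)$ for every $y\in S\setminus\{x^*\}$. In particular, $x^*$ is a strict local maximizer of $F$.*

**Proof:** Take $x=x^*$ in Lemma 1, and note that $N_X(x^*)\subset S$. □

### 3.2. The function satisfies condition (D2) at nonterminal points

**Theorem 3.** *Assume (4), and let $x$ lie in a basin that is not lower than $B^*$. Then $x$ is a local minimizer of $F$ if and only if it is terminal.*

**Proof:** By (1), $N_X(x)\subset S$. By (2), every neighbor $y$ of $x$ has $q(y)\ne q(x)$. Lemma 1 therefore shows that $F(y)<F(x)$ exactly when $y$ is outward. □

### 3.3. The function satisfies condition (D3) for accessible basins

**Theorem 4.** *Assume (4).*

1. *Condition (D3) holds for every accessible lower basin $B^{**}$.*
2. *If $x^*$ is not a global minimizer of $f$, then an accessible lower basin exists.*

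**Proof:** 1. Follow a strict path in $S$ from $x^*$ until it first meets $B^{**}$, say at $w$. Continue from $w$ to $x^{**}$ by a discrete path inside $B^{**}$. The two pieces share only $w$, so together they form a discrete path. By Lemma 1, every point before $w$ has a larger value of $F$ than $w$ has. The minimum of $F$ on the path is thus attained at $w$ or later, hence in $B^{**}$.

2. Assumption 2 gives a strict path from $x^*$ to a point outside $S$. Let $z$ be its first point outside $S$, and let $x'$ be the preceding point. Since $f(z)<f(x^*)$, (1) shows that the basin containing $x'$ is lower than $B^*$. The part of the path from $x^*$ to $x'$ lies in $S$, so this basin is accessible. □

Corollary 2 and Theorems 3 and 4 together prove the main theorem.

**Theorem 5** (Main theorem). *Let Assumptions 1–3 hold, with basins pathwise connected as in [4]. Let $x^*$ be a local minimizer of $f$, let $\rho>0$, and let $0\le\mu<\rho/(K^2L^2)$. Then $F_{\mu,\rho}(\cdot\,;x^*)$ satisfies (D1), satisfies (D2) at all nonterminal points, and satisfies (D3) for every accessible lower basin. At least one such basin exists unless $x^*$ is a global minimizer.*

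### 3.4. Further properties of the function

The results of this subsection are not needed for Theorem 5. They recover the remaining conclusions of [4].

The first locates the minimizer in (D3) when $\rho$ is small.

**Theorem 6.** *Assume (4). Let $\Gamma$ be a discrete path consisting of a strict path in $S$ from $x^*$ to $x'$, followed by points $z_1,\dots,z_v=x^{**}$ with $f(x^*)>f(z_1)>\dots>f(z_v)$. Put $z_0=x^*$, and suppose that*

$$\rho<\frac{f(z_{j-1})-f(z_j)}{q(z_j)-q(z_{j-1})}\quad\text{for all } j\in\{1,\dots,v\}\text{ with } q(z_j)>q(z_{j-1}). \tag{5}$$

*Then $x'$ is the unique minimizer of $F$ on $\Gamma$.*

**Proof:** By Lemma 1, $F$ decreases strictly along $\Gamma$ from $F(x^*)=0$ to $F(x')$. For $1\le j\le v$, the second line of (3) gives

$$F(z_j)-F(z_{j-1})=f(z_{j-1})-f(z_j)-\rho\,[q(z_j)-q(z_{j-1})].$$

This is positive, by (5) if $q(z_j)>q(z_{j-1})$ and by the decrease of $f$ otherwise. Hence $F(z_j)>F(z_0)=0$ for all $j\ge1$. □

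The case $j=1$ of (5) is the bound $\rho<\rho_0$ of [4, Theorem 8], and the whole of (5) is condition (9) there. The computation for the points $z_j$ is also the one made there. In [4] these points are a steepest descent trajectory, which is treated as a discrete path along which $f$ decreases. Theorem 6 states this property as a hypothesis. It holds whenever each line search passes only through feasible points with decreasing values, and in particular for unit steps.

The next statement is [4, Theorem 10], extended from interior points to all nonterminal points.

**Corollary 7.** *Assume (4), and let $x'$ be a nonterminal local minimizer of $F$. Then $x'$ lies in a basin lower than $B^*$. If $f(x')\ge f(x^*)$, then $f(y)<f(x^*)$ for every outward neighbor $y$ of $x'$.*

**Proof:** The first claim follows from Theorem 3. If $x'$ and an outward neighbor $y$ were both in $S$, Lemma 1 would give $F(y)<F(x')$, a contradiction. □

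Finally, as noted in [4], Corollary 2 remains true for $\rho>0$ and $0\le\mu<\rho/L^2$. Indeed, Assumption 3 gives $F(y)\le(\mu L^2-\rho)\,q(y)<0$ on $S\setminus\{x^*\}$.

## 4. Examples

We now show that the three corrections listed in Section 1 are necessary. In each example $X$ is an interval of integers and $x^*=0$. Assumptions 1–3 hold, and the basins are the same for unit steps as for the line search of [4].

**Example 1** (Terminal points must be excluded from (D2)). Let $f$ take the values $0,2,-1,2,1$ on $X=\{0,\dots,4\}$. The basins are $B^*=\{0\}$, the lower basin $\{1,2,3\}$ and the higher basin $\{4\}$. For all $\rho>0$ and $\mu\ge0$,

$$F(4)=\mu-16\rho<4\mu-9\rho=F(3).$$

Thus $F$ has a local minimizer in a higher basin.

No other choice of function avoids this exception in general. If $X=\{0,1\}$ and $f(x)=x$, then $B^*=X$, and every function on $X$ has a local minimizer in $B^*$.

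**Example 2** (Accessibility cannot be dropped from (D3)). Let $f$ take the values $0,1,-4,-5,-1,-2$ on $X=\{0,\dots,5\}$. The basins are $B^*=\{0\}$ and the two lower basins $\{1,2,3,4\}$ and $\{5\}$. For $0<\rho<2/25$,

$$F(5)=2-25\rho>0=F(0).$$

Hence (D3) fails for the basin $\{5\}$ for all small $\rho$.

**Example 3** (The bound $\rho<\rho_0$ does not locate the minimizer). In Example 2, take $x'=1$, $z_1=2$ and $x^{**}=3$. Then

$$\rho_0=\frac{f(x^*)-f(z_1)}{q(z_1)}=1.$$

With $\mu=0$ and $\rho=3/4$, all hypotheses of the first part of [4, Theorem 8] hold. However, $F(3)=-7/4<-3/4=F(1)$, so $x'$ does not minimize $F$ on the only discrete path from $0$ to $3$. The minimum on this path is still attained in the basin $\{1,2,3,4\}$, in agreement with Theorem 4.

## 5. Conclusions

The filled function properties of $F_{\mu,\rho}$ come from one fact: under (4), among the points no better than $x^*$, a point farther from $x^*$ has a smaller value of $F_{\mu,\rho}$. Applied at $x^*$, this gives (D1). Applied to a pair of neighbors, it gives (D2) at nonterminal points. Applied along a strict path, it gives (D3) for accessible basins. An upper bound on $\rho$ is needed only to specify which point of the lower basin minimizes the function on the path.
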